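\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumpt}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{A Necessary and Sufficient Condition for Asymptotic Normality\\
of Maximum Mean Discrepancy in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
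The studentized sample maximum mean discrepancy (MMD) is known to be asymptotically normal in high dimension for certain weakly dependent or linear models with many moments. We determine exactly which distributions have this property. For every bounded radial kernel that is valid in all dimensions, with bandwidth comparable to the median distance, we give a necessary and sufficient condition for the central limit theorem to hold however the dimension and the sample sizes diverge. Nothing is assumed about moments or dependence, and the condition does not involve the kernel. Energy distance is covered under a finite mean. The main tool is a dimension-free equivalence between the Schatten norms of the kernel operator and those of a truncated covariance matrix, supplemented by a measure of radial spread. It also gives the exact order of the limiting normal approximation error for every distribution, a counterpart for independence tests, and a power analysis without model assumptions. For stationary finitely dependent coordinates, the criterion reduces to a weak third moment condition.
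\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n\sim F_X$ and $Y_1,\dots,Y_m\sim F_Y$ be two independent random samples in $\R^p$. Deciding between $H_0:F_X=F_Y$ and $H_A:F_X\ne F_Y$ is among the oldest tasks of nonparametric statistics. For multivariate data, the standard tools include the maximum mean discrepancy (MMD) [Gretton et al.\ (2012)] and its special case, the energy distance [Sz\'ekely and Rizzo (2004), Sejdinovic et al.\ (2013)]. When $p$ is fixed, their null limit is a weighted sum of centered chi-square variables. The weights are the eigenvalues of an integral operator $\K$ that depends on the kernel and on the unknown distribution.

Gao and Shao (2021) showed that high dimension can remove this dependence: a studentized MMD becomes standard normal as $n,m,p\to\infty$, so that no permutations are needed. Besides a moment condition, their general theorem requires $\tr\K^4=o\{(\tr\K^2)^2\}$, a condition that goes back to Hall (1984). The hard part is to find out when it holds, since $\K$ is a complicated functional of the distribution. They verify it for $\alpha(p)$-dependent coordinates with 128 bounded moments. Yan and Zhang (2023) obtain normality for linear transformations of independent variables with eight moments. Zhu and Shao (2021) and Chakraborty and Zhang (2021) study regimes in which $p$ is much larger than the sample sizes.

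The same operator governs distance covariance and the Hilbert--Schmidt independence criterion (HSIC), whose high-dimensional theory was developed by Sz\'ekely and Rizzo (2013), Zhu et al.\ (2020), Gao et al.\ (2021) and Han and Shen (2021). General approximation theorems for degenerate U-statistics, such as those of Huang et al.\ (2023) and Cai and Hu (2026), are also stated in terms of its spectrum. These works give either conditions on the operator or sufficient conditions within a model. To our knowledge, they leave open which data distributions lead to a normal limit, and whether the answer depends on the kernel.

We answer both questions. Center the data, rescale them by a multiple of the median distance, and pull every point outside the unit ball back to its boundary. Call the resulting vector $W$, and let $\Sigma$ be its covariance matrix. Our main result is that, for a bounded kernel, the central limit theorem (CLT) holds for all $n,m,p\to\infty$ if and only if
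\[
\|\Sigma\|_{\rm op}+\Var(|W|^2)=o(\|\Sigma\|_F)
\]
and the standardized inner product of two independent copies of $W-\E W$ is uniformly square integrable. When $\min(n,m)\gg\sqrt p$, the displayed condition alone is necessary and sufficient. Thus the Gaussian kernel, the Laplacian kernel and all their relatives have the same domain of normality. Energy distance requires one more explicit tail condition. Our second contribution is the exact order of the limiting approximation error. Our third is an approximation of the population MMD that holds for any two distributions and locates the sample size below which the test compares only location and scale.

The method differs from earlier work in two respects. First, the usual route is to linearize the kernel around a typical distance, as in El Karoui (2010). This needs concentration of distances, which we cannot assume, and it can give the wrong variance even when the CLT is true (Example~\ref{ex:onehot}). We control all nonlinear terms at once by writing them as a Schur product and using a majorization principle of Bapat and Sunder (1985). Second, our spectral bounds are two-sided, which makes necessity accessible. The step from the spectrum to the law of the statistic is the familiar Lindeberg replacement [Mossel et al.\ (2010), Huang et al.\ (2023)], and we claim no novelty for it.

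Section~\ref{sec:mmd} introduces the kernels and states the spectral theorem. Section~\ref{sec:theory} contains the CLT, the rate of convergence, the power analysis and examples. Section~\ref{sec:disc} concludes, and all proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the Schatten norm of an operator or the $\ell^q$ norm of a sequence. Thus $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Frobenius and operator norms. Norms of random variables are written $\|\cdot\|_{L^q}$. A prime on a random quantity means that it is evaluated at an independent copy of the observation. We take $2\le n\le m$ and put $N=n+m$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and depend only on the quantities $\psi$ and $\eta$ below.

\section{Maximum Mean Discrepancy and Its Spectrum}\label{sec:mmd}

\subsection{Kernels and Bandwidths}

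We write kernels as dissimilarities. The squared MMD and its unbiased estimator are
\begin{align*}
\cE^k&=2\E k(X,Y)-\E k(X,X')-\E k(Y,Y'),\\
\cE^k_{n,m}&=\frac{2}{nm}\sum_{i,j}k(X_i,Y_j)-\frac1{n(n-1)}\sum_{i\ne j}k(X_i,X_j)-\frac1{m(m-1)}\sum_{i\ne j}k(Y_i,Y_j).
\end{align*}
Let $Z$ have law $F=(nF_X+mF_Y)/N$, which under $H_0$ is the common distribution. The following two assumptions are in force throughout.

\begin{assumpt}\label{as:kernel}
The kernel is $k(x,y)=\psi(|x-y|^2/\gamma^2)$, where $\psi(a)=\int(1-e^{-ta})\,\nu(dt)$ for a fixed nonzero measure $\nu$ on $(0,\infty)$. Either $\nu$ is finite (the bounded case), or $\psi(a)=\sqrt a$ and $\E|Z|<\infty$ (the energy case, where $\nu(dt)=t^{-3/2}dt/(2\sqrt\pi)$).
\end{assumpt}

By Schoenberg (1938), the bounded case contains, up to sign and an additive constant, every nonconstant continuous radial kernel that is positive definite in all dimensions. The Gaussian, Laplacian, Mat\'ern and rational quadratic kernels are examples.

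\begin{assumpt}\label{as:band}
For a fixed $\eta\in(0,1]$ and some $\mu\in\R^p$,
\[
\PP(|Z-\mu|\le\gamma/2)\ge1/2,\qquad \PP(|Z-Z'|\ge\eta\gamma)\ge1/2 .
\]
\end{assumpt}

This is a normalization of the bandwidth. Suppose that a bandwidth $\gamma_0$ lies within a fixed factor $L$ of a median $r>0$ of $|Z-Z'|$; we call it a \emph{median-type bandwidth}. Fubini's theorem gives a point $\mu$ with $\PP(|Z-\mu|\le r)\ge1/2$. Replacing $\gamma_0$ by $\gamma=2L\gamma_0$ and $\psi(a)$ by $\psi(4L^2a)$ leaves the kernel unchanged, and Assumption~\ref{as:band} then holds with $\eta=1/(2L^2)$. In the same way, $\gamma$ may be enlarged by any fixed factor. In the energy case, $\gamma$ merely rescales $k$ and has no effect on the test.

\subsection{The Spectrum under an Arbitrary Distribution}

The \emph{double centering} of $k$ is
\[
d(Z,Z')=k(Z,Z')-\E[k(Z,Z')|Z]-\E[k(Z,Z')|Z']+\E k(Z,Z').
\]
Let $\K$ be the integral operator on $L^2(F)$ with kernel $-d$. It is positive semidefinite and of trace class. Put $\V=\|\K\|_2=\|d\|_{L^2}$, so that $\V^2$ is the HSIC of $Z$ with itself.

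\begin{definition}
Put $z=(Z-\mu)/\gamma$, $W=z/\max(1,|z|)$ and $\bar W=W-\E W$, and define
\[
\Sigma=\Cov(W),\qquad s=\tr\Sigma,\qquad \vartheta=\Var(|W|^2).
\]
In the energy case let $\tau=(\tau_j)_{j\ge0}$ with $\tau_j=2^j\PP(|z|>2^j)$. In the bounded case let $\tau=0$. Finally, set
\[
\omega_q=\|\Sigma\|_q+\vartheta+\|\tau\|_q .
\]
\end{definition}

\begin{theorem}\label{thm:spec}
For every $p$, every distribution $F$ and every $2\le q\le\infty$,
\[
c\,\omega_q\le\|\K\|_q\le C\,\omega_q .
\]
In particular, $\V\asymp\omega_2\ge c\,p^{-1/2}$.
\end{theorem}

The operator $\K$ involves polynomial features of every degree. Theorem~\ref{thm:spec} says that its norms are nevertheless determined, up to constants, by the linear features and the radius. Any center $\mu$ allowed by Assumption~\ref{as:band} may be used.

\section{Asymptotic Theory for the Studentized Statistic}\label{sec:theory}

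\subsection{The Statistic}

Let $Z_1,\dots,Z_N$ be the pooled sample and $K=(k(Z_i,Z_j))_{i,j}$. For a symmetric matrix $H$ with zero diagonal, the U-centered matrix [Sz\'ekely and Rizzo (2014)] has $\tilde H_{ii}=0$ and
\[
\tilde H_{ij}=H_{ij}-\frac{H_{i\cdot}+H_{j\cdot}}{N-2}+\frac{H_{\cdot\cdot}}{(N-1)(N-2)},\qquad i\ne j,
\]
where dots denote sums. The statistic of Gao and Shao (2021) is
\[
T^k_{n,m}=\frac{\cE^k_{n,m}}{\sqrt{c_{n,m}\V^{k*}_{n,m}}},\qquad
\V^{k*}_{n,m}=\frac{\|\tilde K\|_2^2}{N(N-3)},\qquad
c_{n,m}=\frac2{n(n-1)}+\frac4{nm}+\frac2{m(m-1)},
\]
with the convention $0/0=0$.

\subsection{Asymptotic Normality}

Consider an arbitrary sequence of distributions $F=F_p$ on $\R^p$, with $\gamma$ and $\mu$ depending on $p$. Two conditions will be decisive:
\begin{gather}
\|\Sigma\|_\infty+\vartheta+\|\tau\|_2=o(\|\Sigma\|_2)\quad\text{as }p\to\infty,\tag{C}\label{C}\\
\text{the sequence }\ip{\bar W}{\bar W'}^2/\|\Sigma\|_2^2\text{ is uniformly integrable.}\tag{U}\label{U}
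\end{gather}
The variables in \eqref{U} have mean one.

\begin{theorem}\label{thm:clt}
Under $H_0$, the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $T^k_{n,m}\to^d\mathcal N(0,1)$ as $p\to\infty$, for all sequences $n=n_p\to\infty$ and $m=m_p\to\infty$.
\item Conditions \eqref{C} and \eqref{U} hold.
\end{enumerate}
In that case,
\begin{equation}\label{eq:lin}
\big\|d+2\psi'(2s)\ip{\bar W}{\bar W'}\big\|_{L^2}=o(\V),
\end{equation}
and $T^k_{n,m}-T^{k_0}_{n,m}\to^p0$ for the kernel $k_0=|W-W'|^2$.
\end{theorem}

The kernel $k_0$ gives the numerator of the mean test of Chen and Qin (2010), applied to $W$. The requirement $\|\Sigma\|_\infty=o(\|\Sigma\|_2)$ is equivalent to the usual trace condition for that test. MMD needs in addition that the data lie in a thin shell, and \eqref{C} specifies exactly how thin. The last assertion of the theorem explains the nearly identical null distributions that Gao and Shao (2021) observed for different kernels.

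The bandwidth may also be estimated from the data.

\begin{proposition}\label{prop:median}
In the bounded case, let $\gamma$ be a fixed multiple of a median of $|Z-Z'|$, and assume \eqref{C} and \eqref{U}. Then statement (i) of Theorem~\ref{thm:clt} remains true when $\gamma$ is replaced by the same multiple of the median of the pooled sample distances.
\end{proposition}

\subsection{Rate of Convergence}

Call a symmetric kernel $h$ \emph{degenerate} if $\E[h(Z,Z')|Z]=0$. For a degenerate $h_0$ with $\E h_0^2=1$, define the Lindeberg-type index
\[
\eps_n(h_0)=\inf_h\Big\{\E(h_0-h)^2+n^{-1}\E\big[\{\E(h^2|Z)\}^2\big]+n^{-2}\E h^4\Big\},
\]
where the infimum is over degenerate kernels. Put $\eps_n=\eps_n(-d/\V)$ and $\beta=(\omega_3/\omega_2)^3$. In the bounded case,
\[
\beta\asymp\frac{\tr\Sigma^3+\vartheta^3}{(\tr\Sigma^2+\vartheta^2)^{3/2}} .
\]

\begin{theorem}\label{thm:rate}
Under $H_0$, for all $n,m,p$ and $F$,
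\begin{equation}\label{eq:rate}
c\beta-C\eps_n^{1/14}\le\sup_x\big|\PP(T^k_{n,m}\le x)-\Phi(x)\big|\le C\beta+C\eps_n^{1/14}.
\end{equation}
For fixed $F$ we have $\eps_n\to0$ as $n\to\infty$. Moreover,
\[
\eps_n\le\frac{C}{n\omega_2}\le\frac{C\sqrt p}{n}\quad\text{in the bounded case},\qquad
\eps_n\le\frac{C\,\E|z|^2}{n\omega_2^2}\quad\text{in the energy case}.
\]
Consequently, in the bounded case and along any given sequence with $n\omega_2\to\infty$, the CLT holds if and only if \eqref{C} does. This applies whenever $n/\sqrt p\to\infty$.
\end{theorem}

Thus $\beta$ is the exact order of the error that remains however large the samples are. In the bounded case $\omega_2\le p^{1/6}\omega_3$, so this error is at least $c\,p^{-1/2}$ for every distribution on $\R^p$. A large dimension is therefore necessary for an accurate normal approximation.

There is a counterpart for independence testing. Given $n\ge4$ independent copies of $(X,Y)\in\R^{p_1}\times\R^{p_2}$, with kernel matrices $K_X$ and $K_Y$, the studentized HSIC is
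\[
T^{\rm ind}_n=\sqrt{n(n-1)/2}\;\tr(\tilde K_X\tilde K_Y)\big/\big(\|\tilde K_X\|_2\|\tilde K_Y\|_2\big).
\]

\begin{proposition}\label{prop:hsic}
Let $X$ and $Y$ be independent, and let each satisfy Assumptions~\ref{as:kernel} and~\ref{as:band} with a bounded kernel. Then \eqref{eq:rate} holds for $T_n^{\rm ind}$, with $\beta_X\beta_Y$ in place of $\beta$ and $\sqrt{p_1p_2}/n$ in place of $\eps_n$. Hence, if $n/\sqrt{p_1p_2}\to\infty$, then $T^{\rm ind}_n\to^d\mathcal N(0,1)$ if and only if $\min(\beta_X,\beta_Y)\to0$.
\end{proposition}

\subsection{Power Analysis}

Now let $F_X$ and $F_Y$ be arbitrary, and suppose that $n/N\ge\rho_0>0$. Constants may also depend on $\rho_0$. All the quantities above refer to the mixture $F$. Viewing $\bar W$ as a function of the observation, define the location--scale discrepancy $D\ge0$ by
\[
D^2=2\psi'(2s)\,\big|\E\bar W(X)-\E\bar W(Y)\big|^2+|\psi''(2s)|\,\big\{\E|\bar W(X)|^2-\E|\bar W(Y)|^2\big\}^2 .
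\]

\begin{theorem}\label{thm:power}
\begin{enumerate}[label=(\roman*)]
\item For any $F_X$ and $F_Y$, we have $|\sqrt{\cE^k}-D|\le C\omega_2$.
\item If $N\cE^k/\omega_2\to\infty$, then $T^k_{n,m}\to^p\infty$. The converse holds if $\eps_n\to0$.
\item If $N\omega_2=O(1)$, then $\cE^k$ may be replaced by $D^2$ in (ii).
\end{enumerate}
\end{theorem}

Part (iii) is a model-free form of the finding of Zhu and Shao (2021) and Yan and Zhang (2023) that MMD sees only means and total variances in small samples. Its range is sharp. Let $e_1,\dots,e_p$ be the standard basis, with $p$ even. Take $X$ uniform on $\{\pm e_j:j\le p/2\}$ and $Y$ uniform on $\{\pm e_j:j>p/2\}$. Then $D=0$ and $\cE^k\asymp1/p\asymp\omega_2^2$, so the power tends to one as soon as $N\omega_2\to\infty$.

The product $N\omega_2$ thus separates two regimes for a bounded kernel. While it stays bounded, the signal is one of location and scale. When it diverges, the test can detect more, and \eqref{C} alone decides whether the null limit is normal.

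\subsection{Illustrative Examples}

\begin{proposition}\label{prop:three}
Let $Z=(x_1,\dots,x_p)$, where $(x_j)$ is a fixed, nonconstant, strictly stationary and $\alpha$-dependent sequence. For a bounded kernel with a median-type bandwidth, statement (i) of Theorem~\ref{thm:clt} holds if and only if
\begin{equation}\label{eq:three}
t^3\,\PP(|x_1|>t)\to0\qquad\text{as }t\to\infty .
\end{equation}
Condition \eqref{eq:three} is also sufficient for energy distance.
\end{proposition}

A finite third moment is therefore enough, and no lower moment is, even though the kernel is bounded.

\begin{proposition}\label{prop:lc}
Let $Z$ be log-concave with covariance matrix $\Gamma\ne0$, and use a median-type bandwidth. In both the bounded and the energy case, $\beta\asymp\tr\Gamma^3/(\tr\Gamma^2)^{3/2}$, and statement (i) of Theorem~\ref{thm:clt} holds if and only if $\|\Gamma\|_\infty=o(\|\Gamma\|_2)$.
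\end{proposition}

\begin{example}\rm
If $Z$ is spherically symmetric and $\mu=0$, then $\Sigma=sI/p$ with $s\asymp1$. For a bounded kernel, \eqref{C} becomes $\vartheta=o(p^{-1/2})$. A multivariate $t$ distribution with fixed degrees of freedom has $\vartheta\asymp1$. By \eqref{eq:rate}, the CLT then fails for all $n,m\to\infty$, although the coordinates can be uncorrelated and have any prescribed number of moments.
\end{example}

\begin{example}\label{ex:onehot}\rm
Let $Z$ be uniform on $\{e_1,\dots,e_p\}$, with $\mu=0$ and $\gamma=2$. All our kernels give the same statistic. Condition \eqref{C} holds and \eqref{U} fails. The CLT holds if $n/\sqrt p\to\infty$. It fails if $N=O(\sqrt p)$, because with probability bounded away from zero all distances are equal and $T^k_{n,m}=0$. Hence the order $\sqrt p$ in Theorem~\ref{thm:rate} is sharp.

For energy distance, $\V^2$ is here asymptotically four times the linearized variance $4\psi'(2s)^2\tr\Sigma^2$, which is the target of the studentizer of Yan and Zhang (2023). Gao and Shao (2021) conjectured that this studentizer is equivalent to theirs. By \eqref{eq:lin} the two targets agree under \eqref{C} and \eqref{U}, with $W$ in place of the data. This example shows that they need not agree whenever the CLT holds.
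\end{example}

\begin{example}\rm
The term $\tau$ gives energy distance a second route to normality along particular sequences. Let $p=1$ and $m=n$, and let $Z$ be standard Cauchy. Conditioning on $|Z|\le n\sqrt{\log n}$ changes the law of the sample by $o(1)$ in total variation. For the conditioned law, with $\mu=0$ and $\gamma=4$, we have $\omega_q^q\asymp\log n$ for $q=2,3$, and $\E|z|^2\le Cn\sqrt{\log n}$. By Theorem~\ref{thm:rate}, the studentized energy distance of two univariate Cauchy samples of equal size is asymptotically standard normal.
\end{example}

\section{Discussion}\label{sec:disc}

We have characterized the distributions for which the studentized MMD is asymptotically normal under arbitrary divergence of $n$, $m$ and $p$. The characterization, the limiting error and the noise level in the power analysis all come from Theorem~\ref{thm:spec}. That theorem also decides the spectral condition for any other degenerate U-statistic built on the same kernels.

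Several questions remain. Our proof that \eqref{U} is necessary uses designs with $m$ much larger than $n$, whereas \eqref{C} is already necessary for $m=n$. For one prescribed sequence with $n=O(\sqrt p)$, we have a characterization only when $\eps_n\to0$. We have not optimized the exponent $1/14$. Finally, bandwidths of smaller order than the median distance respond to the local geometry of $F$ and fall outside our results.

\section*{References}
{\small
\begin{itemize}[label={},leftmargin=1.5em,itemindent=-1.5em,itemsep=0pt]
\item Bapat, R. B. and Sunder, V. S. (1985). On majorization and Schur products. \emph{Linear Algebra Appl.} 72, 107--117.
\item Cai, L. and Hu, Q. (2026). Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.
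\item Chakraborty, S. and Zhang, X. (2021). A new framework for distance and kernel-based metrics in high dimensions. \emph{Electron. J. Stat.} 15, 5455--5522.
\item Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.
\item El Karoui, N. (2010). The spectrum of kernel random matrices. \emph{Ann. Statist.} 38, 1--50.
\item Gao, H. and Shao, X. (2021). Two sample testing in high dimension via maximum mean discrepancy. arXiv:2109.14913.
\item Gao, L., Fan, Y., Lv, J. and Shao, Q.-M. (2021). Asymptotic distributions of high-dimensional distance correlation inference. \emph{Ann. Statist.} 49, 1999--2020.
\item Gretton, A., Borgwardt, K., Rasch, M., Sch\"olkopf, B. and Smola, A. (2012). A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13, 723--773.
\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14, 1--16.
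\item Han, Q. and Shen, Y. (2021). Generalized kernel distance covariance in high dimensions: non-null CLTs and power universality. arXiv:2106.07725.
\item Huang, K. H., Liu, X., Duncan, A. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. \emph{Proc. COLT}, 3827--3918.
\item Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, Paper 4.
\item Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 295--341.
\item Nourdin, I. and Peccati, G. (2015). The optimal fourth moment theorem. \emph{Proc. Amer. Math. Soc.} 143, 3123--3133.
\item Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 811--841.
\item Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Ann. Statist.} 41, 2263--2291.
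\item Sz\'ekely, G. J. and Rizzo, M. L. (2004). Testing for equal distributions in high dimension. \emph{InterStat} 5.
\item Sz\'ekely, G. J. and Rizzo, M. L. (2013). The distance correlation $t$-test of independence in high dimension. \emph{J. Multivariate Anal.} 117, 193--213.
\item Sz\'ekely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. \emph{Ann. Statist.} 42, 2382--2412.
\item Yan, J. and Zhang, X. (2023). Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. \emph{Biometrika} 110, 411--430.
\item Zhu, C. and Shao, X. (2021). Interpoint distance based two sample tests in high dimension. \emph{Bernoulli} 27, 1189--1211.
\item Zhu, C., Zhang, X., Yao, S. and Shao, X. (2020). Distance-based and RKHS-based dependence metrics in high dimension. \emph{Ann. Statist.} 48, 3366--3394.
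\end{itemize}}

\appendix
\section*{Supplementary Material}

Appendix~\ref{app:main} proves the main results, using the lemmas in Appendix~\ref{app:aux}. Throughout, we write
\begin{gather*}
R=|\bar W|,\qquad U=\bar W/R\ \ (U=0\text{ if }R=0),\qquad S=\E[UU^\top],\qquad g=\ip{\bar W}{\bar W'},\\
v=\big||W|^2-\E|W|^2\big|+|\ip{\bar W}{\E W}|,\qquad A_j=\{2^j<|z|\le2^{j+1}\}.
\end{gather*}
Let $M=\min(|z|,|z'|)\one\{|z|>1,|z'|>1\}$ in the energy case, and $M=0$ otherwise. Summing over dyadic scales gives $\E M\le\E M^2\le4\|\tau\|_2^2$.

\section{Proofs of Main Results}\label{app:main}

\subsection{Proof of Theorem \ref{thm:spec}}

By Schoenberg (1938), there is a map $\phi$ into a Hilbert space with
\[
\ip{\phi(x)}{\phi(y)}=\psi(|x|^2)+\psi(|y|^2)-\psi(|x-y|^2).
\]
For a square integrable Hilbert-valued function $\xi$ of $z$, let $\K[\xi]$ be the operator on $L^2(F)$ with quadratic form $f\mapsto\|\Cov(f,\xi)\|^2$. It is the compression to mean-zero functions of the operator with kernel $\ip{\xi}{\xi'}$. Its nonzero eigenvalues are those of $\Cov(\xi)$, and its trace is at most $\E\|\xi\|^2$. We have $\K=\K[\phi(z)]$.

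Let $f$ be bounded with mean zero, and let $y$ be $z$ or $\bar W$. Fubini's theorem and the exponential series give
\begin{equation}\label{eq:series}
\|\E f\phi(y)\|^2=-\E\big[ff'\psi(|y-y'|^2)\big]
=\int\sum_{l\ge0}\frac{(2t)^l}{l!}\big|\E[fe^{-t|y|^2}y^{\otimes l}]\big|^2\,\nu(dt).
\end{equation}
The middle expression shows that $\K[\phi(W)]=\K[\phi(\bar W)]$. Inequalities between quadratic forms extend from bounded $f$ to $L^2(F)$ by density. In both cases of Assumption~\ref{as:kernel}, $\int\min(1,t)\,\nu(dt)<\infty$.

\emph{Upper bound.} Write
\begin{equation}\label{eq:split}
\phi(z)=\phi(W)-\phi(W)\one\{|z|>1\}+\phi(z)\one\{|z|>1\}=:\xi_1+\xi_2+\xi_3 .
\end{equation}
Then $\K\preceq3\sum_i\K[\xi_i]$. By Lemma~\ref{lem:basic}, $\K[\xi_2]$ has trace at most $C\vartheta$. In the bounded case, so does $\K[\xi_3]$.

In the energy case, $0\le\ip{\xi_3}{\xi_3'}\le2M$. The block of this kernel on $A_i\times A_j$ therefore has $2$-norm, and hence $q$-norm, at most
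\[
2^{\min(i,j)+2}\sqrt{\PP(A_i)\PP(A_j)}\le4\cdot2^{-|i-j|/2}\sqrt{\tau_i\tau_j}.
\]
For fixed $l$, the blocks with $j-i=l$ have mutually orthogonal domains and mutually orthogonal ranges. Their sum thus has $q$-norm at most $4\cdot2^{-|l|/2}\|\tau\|_q$. Summing over $l$ gives $\|\K[\xi_3]\|_q\le C\|\tau\|_q$.

For $\xi_1$, use \eqref{eq:series} with $y=\bar W$. By Lemmas~\ref{lem:basic} and~\ref{lem:scalar}, the term $l=0$ is a positive form with trace
\[
\int\Var(e^{-tR^2})\,\nu(dt)\le C\,\E v^2\le C(\vartheta+\|\Sigma\|_\infty).
\]
The terms $l\ge1$ together have kernel $\ip{U}{U'}\ip{b}{b'}$, where
\[
b=\Big(\sqrt{(2t)^l/l!}\;e^{-tR^2}R^l\,U^{\otimes(l-1)}\Big)_{l\ge1,\,t>0},\qquad
\|b\|^2=\int(1-e^{-2tR^2})\,\nu(dt)\le\psi(8).
\]
By Lemmas~\ref{lem:schur} and~\ref{lem:basic}, their $q$-norm is at most $\psi(8)\|S\|_q\le C(\|\Sigma\|_q+\vartheta)$. This proves the upper bound.

\emph{Lower bound.} We use the terms $l=0,1$ of \eqref{eq:series} with $y=z$.

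First take $f=|W|^2-\E|W|^2$. If $|z|\ge|z'|$, then $e^{-t|z'|^2}-e^{-t|z|^2}\ge te^{-t}(f-f')\ge0$. Multiplying by $f-f'$ and taking expectations gives $-\Cov(f,e^{-t|z|^2})\ge te^{-t}\vartheta$. Hence $\|\K\|_\infty\vartheta\ge\ip{f}{\K f}\ge c\vartheta^2$, that is,
\begin{equation}\label{eq:rad}
\vartheta\le C\|\K\|_\infty .
\end{equation}

Next fix a compact interval $I\subset(0,\infty)$ with $\nu(I)>0$. For $t\in I$, write
\[
e^{-t|z|^2}z=e^{-t\E|W|^2}W+r_t .
\]
Then $|r_t|\le C\big||W|^2-\E|W|^2\big|$. For $|z|\le1$, this is the Lipschitz property of the exponential. For $|z|>1$, the left side is bounded, while $|W|^2-\E|W|^2\ge3/8$. The term $l=1$ now gives
\[
c\,\K[W]\preceq\K+C\int_I\K[r_t]\,\nu(dt).
\]
The integral has trace at most $C\vartheta$. With \eqref{eq:rad}, this yields $\|\Sigma\|_q\le C\|\K\|_q$.

Finally, in the energy case, take the orthonormal functions $f_j=\one_{A_j}/\sqrt{\PP(A_j)}$ for those $j\ge0$ with $\PP(A_j)>0$. For $2\le4^jt\le4$, we have $\E e^{-t|z|^2}\ge e^{-1}/2$, while $e^{-t|z|^2}\le e^{-2}<e^{-1}/2$ on $A_j$. This range of $t$ has $\nu$-measure $c2^j$, so the term $l=0$ gives
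\begin{equation}\label{eq:tail}
\ip{f_j}{\K f_j}\ge c\,2^j\PP(A_j).
\end{equation}
Since $\tau_j=\sum_{i\ge j}2^{j-i}\,2^i\PP(A_i)$, we obtain $\|\tau\|_q\le C\|(\ip{f_j}{\K f_j})_j\|_q\le C\|\K\|_q$.

The last assertion of the theorem follows from $\|\Sigma\|_2\ge s/\sqrt p$ and $s\ge c$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Let $\iota_{ij}$ equal $1/\{n(n-1)\}$ within the first sample, $1/\{m(m-1)\}$ within the second, and $-1/(nm)$ across samples. Then $\sum_{j\ne i}\iota_{ij}=0$ and $2\sum_{i\ne j}\iota_{ij}^2=c_{n,m}$. Therefore
\begin{equation}\label{eq:iota}
\cE^k_{n,m}=-\sum_{i\ne j}\iota_{ij}\,d(Z_i,Z_j).
\end{equation}
U-centering is an orthogonal projection that annihilates the matrices $(b_i+b_j)_{i\ne j}$, so $k$ may also be replaced by $d$ in $\V^{k*}_{n,m}$. Under $H_0$, the variables $d(Z_i,Z_j)$ with $i<j$ are uncorrelated. Hence, for any symmetric kernel with square integrable double centering $d$,
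\begin{equation}\label{eq:iso}
\E(\cE^k_{n,m})^2=c_{n,m}\E d^2,\qquad \E\V^{k*}_{n,m}\le3\,\E d^2 .
\end{equation}

Let $u\in\R^N$ be the unit vector proportional to $1/n$ on the first sample and to $-1/m$ on the second. Then $u_i^2\le1/n$ and $\iota_{ij}/\sqrt{c_{n,m}}=2^{-1/2}u_iu_j\{1+O(1/n)\}$. By Lemma~\ref{lem:stud} and $\eps_N\le\eps_n$, the statistic $T^k_{n,m}$ satisfies the hypotheses of Lemma~\ref{lem:inv} with $h_0=-d/\V$ and $\eps=\eps_n$. The eigenvalues of $h_0$ are nonnegative, and the sum of their cubes is $\|\K\|_3^3/\|\K\|_2^3\asymp\beta$. Lemma~\ref{lem:chi} now gives \eqref{eq:rate}.

To bound $\eps_n$, first take $h$ to be the double centering of $h_0\one\{h_0^2\le n\}$. Double centering is a contraction in $L^2$ and has norm at most $4$ in every $L^q$. Thus
\begin{equation}\label{eq:ui}
\eps_n\le C\,\E\min(h_0^2,h_0^4/n),
\end{equation}
which tends to zero for fixed $F$.

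Next take $h=h_0$. With $\bar\phi=\phi(z)-\E\phi(z)$, we have $-d=\ip{\bar\phi}{\bar\phi'}$ and $\E(d^2|Z)\le\|\K\|_\infty\|\bar\phi\|^2\le\V\|\bar\phi\|^2$. In the bounded case, $\|\bar\phi\|\le C$, and so
\begin{equation}\label{eq:mom}
\E\big[\{\E(h_0^2|Z)\}^2\big]\le C/\V,\qquad \E h_0^4\le C/\V^2 .
\end{equation}
In the energy case, $\E\|\bar\phi\|^4\le C\E|z|^2$, so \eqref{eq:mom} holds with $\E|z|^2/\V^2$ in place of $1/\V$. Since the choice $h=0$ gives $\eps_n\le1$, the stated bounds follow.

Finally, $\omega_\infty\le\omega_3\le3\omega_\infty^{1/3}\omega_2^{2/3}$. Hence $\beta\to0$ if and only if $\omega_\infty=o(\omega_2)$, which in the bounded case is \eqref{C}. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

Let $e$ and $\Xi$ be as in Lemma~\ref{lem:lin}, with $\chi=\psi$. Since $\E(g|Z)=0$ and $\E(g^2|Z)\le4\|\Sigma\|_\infty$, that lemma gives $\|\E(e|Z)\|_{L^2}\le C\|\Sigma\|_\infty+C\|\Xi\|_{L^2}$. The double centering of $e$ is $d$. Therefore \eqref{C} implies
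\begin{equation}\label{eq:de}
\|d-e\|_{L^2}+\|\Xi\|_{L^2}=o(\|\Sigma\|_2),\qquad \V\asymp\|\Sigma\|_2\to0 ,
\end{equation}
where the last limit follows from $\|\Sigma\|_2^2\le\|\Sigma\|_\infty$.

\emph{Sufficiency.} The variable $g$ is bounded and $\E g^2=\|\Sigma\|_2^2\to0$. By \eqref{U}, it follows that $\E g^4=o(\|\Sigma\|_2^2)$. Lemma~\ref{lem:lin} and \eqref{eq:de} now give \eqref{eq:lin}. Hence $d^2/\V^2$ is uniformly integrable, and \eqref{eq:ui} shows that $\eps_n\to0$ for every sequence $n\to\infty$. Since \eqref{C} implies $\beta\to0$, statement (i) follows from \eqref{eq:rate}.

The double centering of $k_0$ is $-2g$. The numerator of the statistic is linear in the kernel, and its denominator is a seminorm. Applying \eqref{eq:iso} and \eqref{eq:lin} to $k-\psi'(2s)k_0$, and using $\V^{k*}_{n,m}/\V^2\to^p1$ from Lemma~\ref{lem:stud}, we get $T^k_{n,m}-T^{k_0}_{n,m}\to^p0$.

\emph{Necessity.} Assume (i).

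Step 1. Choose $n=m$ growing so fast that $\eps_n\to0$. The lower bound in \eqref{eq:rate} gives $\beta\to0$, that is, $\omega_\infty=o(\omega_2)$.

Step 2. We show that $h_0^2=d^2/\V^2$ is uniformly integrable. If it is not, then along a subsequence there are levels $L_p\to\infty$ with $\E[h_0^2\one\{|h_0|>L_p\}]\ge\delta>0$. Take $n=\lceil\sqrt{L_p}\rceil$ and put
\[
Q_n(h)=\{2n(n-1)\}^{-1/2}\sum_{i\ne j\le n}h(X_i,X_j).
\]
For fixed $p$ and $n$, \eqref{eq:iota} and Lemma~\ref{lem:stud} show that $T^k_{n,m}\to^pQ_n(h_0)$ as $m\to\infty$. Choosing $m_p$ large enough, we deduce from (i) that $Q_n(h_0)\to^d\mathcal N(0,1)$.

Write $h_0=h_1+h_2$, where $h_1$ and $h_2$ are the double centerings of $h_0\one\{|h_0|\le L_p\}$ and $h_0\one\{|h_0|>L_p\}$. Then $\E|Q_n(h_2)|\le4n/L_p\to0$ and $\E Q_n(h_1)^2\le1-\delta$. By Fatou's lemma, the limit of $Q_n(h_0)$ has second moment at most $1-\delta$, a contradiction.

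Step 3. We show that $\|\tau\|_2=o(\omega_2)$ in the energy case. Fix $\delta>0$, and let $J\ge0$ be the least integer with $\PP(|z|>2^J)\le\delta$. If $J\ge1$, then $\tau_{J-1}>2^{J-1}\delta$, so Step 1 gives
\[
\sum_{j<J}\tau_j^2\le4^J\le4\|\tau\|_\infty^2/\delta^2=o(\omega_2^2).
\]
By \eqref{eq:tail} and Bessel's inequality for the functions $f_j\otimes f_j$,
\[
\sum_{j\ge J}\tau_j^2\le C\sum_{j\ge J}\ip{f_j}{\K f_j}^2\le C\V^2\,\E\big[h_0^2\one\{|z|>2^J\}\big].
\]
By Step 2, the last expectation tends to zero with $\delta$, uniformly in $p$. This proves the claim, and together with Step 1 it gives \eqref{C}.

Step 4. Lemma~\ref{lem:lin} gives $|g|\le C(|d|+|d-e|+\Xi)$. Condition \eqref{U} now follows from Step 2 and \eqref{eq:de}. \qed

\subsection{Proof of Proposition \ref{prop:median}}

Under \eqref{C}, both $\E v^2$ and $\E g^2$ tend to zero, so $|z-z'|^2=2s+o_p(1)$. By Markov's inequality, the fraction of sample pairs whose squared standardized distance lies outside any fixed neighborhood of $2s$ tends to zero in probability. The estimated bandwidth therefore satisfies $\hat\gamma/\gamma\to^p1$.

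Put $k^{(u)}=\psi(e^u|z-z'|^2)$. Its derivative in $u$ is $\chi_u(|z-z'|^2)$, where $\chi_u(a)=e^ua\,\psi'(e^ua)$. These functions satisfy the hypothesis of Lemma~\ref{lem:lin} uniformly in $u$. Hence the double centering of the derivative has $L^2$ norm at most $C\omega_2\le C\V$. Integrating in $u$ and using \eqref{eq:iso}, we obtain
\[
\E\sup_{|u|\le\delta}\Big\{c_{n,m}^{-1/2}\big|\cE^{k^{(u)}}_{n,m}-\cE^k_{n,m}\big|+\big|(\V^{k^{(u)}*}_{n,m})^{1/2}-(\V^{k*}_{n,m})^{1/2}\big|\Big\}\le C\delta\V .
\]
Let $\delta\to0$ so slowly that $\PP(|\log(\gamma^2/\hat\gamma^2)|>\delta)\to0$. The two statistics then differ by $o_p(1)$. \qed

\subsection{Proof of Proposition \ref{prop:hsic}}

Put $h_X=-d_X/\V_X$, and let $H_X=(h_X(X_i,X_j))_{i\ne j}$, with zero diagonal. Define $h_Y$ and $H_Y$ likewise. These matrices may replace $K_X$ and $K_Y$ in the statistic, and
\[
\tr(\tilde H_X\tilde H_Y)=\tr(H_XH_Y)-\tr\{(H_X-\tilde H_X)H_Y\}.
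\]
Given the $X_i$, the entries of $H_Y$ above the diagonal are uncorrelated with unit variance. By Lemma~\ref{lem:stud}, the last term has second moment $2\E\|H_X-\tilde H_X\|_2^2\le Cn$.

By \eqref{eq:mom} and independence, $\eps_n(h_X)$, $\eps_n(h_Y)$ and $\eps_n(h_Xh_Y)$ are all at most $\eps=C\sqrt{p_1p_2}/n$. Lemma~\ref{lem:stud} controls the two independent factors in the denominator. Hence Lemma~\ref{lem:inv} applies with $u_i=n^{-1/2}$ and $h_0=h_Xh_Y$. The eigenvalues of $h_0$ are the products of those of $h_X$ and $h_Y$, so the sum of their cubes is of order $\beta_X\beta_Y$. Lemma~\ref{lem:chi} and the bounds $\beta_X,\beta_Y\le1$ finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:power}}

(i) The function $f=d(F_X-F_Y)/dF$ has mean zero and is bounded by $1/\rho_0$, and $\cE^k=\|\E f\phi(z)\|^2$. In \eqref{eq:split}, $\|\E f\xi_2\|\le C\vartheta$. The same bound holds for $\xi_3$ in the bounded case. In the energy case, $\|\E f\xi_3\|^2\le C\E M\le C\|\tau\|_2^2$.

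It remains to evaluate \eqref{eq:series} for $y=\bar W$. The kernel of the terms $l\ge2$ is at most $\psi(8)\ip{U}{U'}^2$ in absolute value. These terms therefore contribute at most $C\|S\|_2^2\le C\omega_2^2$. For $l=0,1$, use Lemma~\ref{lem:scalar} and the inequality $|\E[aU]|^2\le\|S\|_\infty\E a^2$, valid for any scalar variable $a$. They give
\begin{align*}
\big|\E[fe^{-tR^2}]+te^{-ts}\E[fR^2]\big|&\le C\min(1,t)\,\E v^2,\\
\sqrt{2t}\,\big|\E[fe^{-tR^2}\bar W]-e^{-ts}\E[f\bar W]\big|&\le C\min(1,t)\,(\|S\|_\infty\E v^2)^{1/2}.
\end{align*}
Both right sides have $L^2(\nu)$ norm at most $C\omega_2$. Also $\int t^2e^{-2ts}\nu(dt)=|\psi''(2s)|$ and $\int2te^{-2ts}\nu(dt)=2\psi'(2s)$. The triangle inequality proves (i).

(ii) Put $\Delta=\E f\phi(z)$, and let $\zeta_i$ be the feature vector of $Z_i$ minus its expectation. By \eqref{eq:iota},
\[
\cE^k_{n,m}=\|\Delta\|^2+2\Big\langle\Delta,\frac1n\sum_{i\le n}\zeta_i-\frac1m\sum_{i>n}\zeta_i\Big\rangle+\sum_{i\ne j}\iota_{ij}\ip{\zeta_i}{\zeta_j}.
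\]
Since $\Cov(\zeta_i)\preceq\rho_0^{-1}\Cov(\phi(z))$, the variance of this expression is at most $C(\cE^k\V/N+\V^2/N^2)$. With $\Lambda=N\cE^k/\V$, we obtain
\[
N\cE^k_{n,m}/\V=\Lambda+O_p(1+\sqrt\Lambda).
\]
Lemma~\ref{lem:stud} shows that $\V^{k*}_{n,m}/\V^2=O_p(1)$, and that this ratio tends to one if $\eps_n\to0$. Also $c_{n,m}\asymp N^{-2}$, and $\cE^k_{n,m}$ vanishes whenever $\V^{k*}_{n,m}$ does. Thus $\Lambda\to\infty$ implies $T^k_{n,m}\to^p\infty$. If $\eps_n\to0$ and $\Lambda$ is bounded along a subsequence, then $T^k_{n,m}=O_p(1)$ along it. Since $\V\asymp\omega_2$, this proves (ii).

(iii) By (i), $|(N\cE^k/\omega_2)^{1/2}-(ND^2/\omega_2)^{1/2}|\le C(N\omega_2)^{1/2}$. \qed

\subsection{Proof of Proposition \ref{prop:three}}

Constants here may depend on the law of the sequence. Let $y$ be obtained by clipping each coordinate of $z$ to $[-1,1]$. Its coordinates are $\alpha$-dependent. We have $y=W$ when $|z|\le1$, and $|W|^2=\min(1,|y|^2)$ always.

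\emph{Sufficiency.} Under \eqref{eq:three}, the variance is finite. By the law of large numbers, we may take $\mu=\E Z$ and $\gamma\asymp\sqrt p$. Then
\[
\E WW^\top\preceq\E zz^\top\preceq(C/p)I,\qquad \E y_1^2\le C/p,\qquad |\E y_1|\le\E z_1^2\le C/p,
\]
and
\[
\E y_1^4=4\gamma^{-4}\int_0^\gamma t^3\,\PP(|x_1-\E x_1|>t)\,dt=o(\gamma^{-3}).
\]
Hence $\PP(|z|>1)/4\le\vartheta\le\Var(|y|^2)\le Cp\,\E y_1^4=o(p^{-1/2})$. The same argument with $2^j\gamma$ in place of $\gamma$ gives $\tau_j=4^{-j}o(p^{-1/2})$ uniformly in $j$. Since $\|\Sigma\|_2\ge cp^{-1/2}$, condition \eqref{C} holds.

Rosenthal's inequality, applied within each residue class modulo $\alpha+1$, gives
\[
\E\ip{y}{y'}^4\le C\big\{p^4(\E y_1)^8+p^2(\E y_1^2)^4+p(\E y_1^4)^2\big\}\le Cp^{-2}.
\]
From $\E WW^\top\preceq(C/p)I$, we get $\|g-\ip{W}{W'}\|_{L^2}\le C/p$ and $\E[\ip{W}{W'}^2\one\{|z|>1\}]=o(1/p)$. Thus $g$ differs from $\ip{y}{y'}\one\{|z|\le1,|z'|\le1\}$ by $o(p^{-1/2})$ in $L^2$. Condition \eqref{U} follows, and Theorem~\ref{thm:clt} applies.

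\emph{Necessity.} By Theorem~\ref{thm:clt}, condition \eqref{C} holds. Put $\tilde x=x_1-x_1'$ and $\pi(t)=\E\min(1,\tilde x^2/t^2)$. Assumption~\ref{as:band} gives $p\,\pi(\gamma)\ge\E\min(1,|z-z'|^2)\ge\eta^2/2$. Using independence within one residue class, it also gives
\[
e^{-1}/4\le\E e^{-|z-z'|^2}\le\exp\{-p\,\pi(\gamma)/(2\alpha+2)\}.
\]
So $\pi(\gamma_p)\asymp1/p$, and in particular $\gamma_p\to\infty$.

It follows that $\Var(y_j)\le2\pi(\gamma)\le C/p$, and hence $\|\Cov(y)\|_2\le Cp^{-1/2}$. In the formula $\Sigma=\frac12\E(W-W')(W-W')^\top$, separate the event $\max(|z|,|z'|)>1$. This shows that $\Sigma$ is dominated by $\Cov(y)$ plus a positive matrix of trace at most $C\vartheta$. Thus $\|\Sigma\|_2\le Cp^{-1/2}+C\vartheta$, and \eqref{C} forces $\vartheta=o(p^{-1/2})$. Now
\[
1-\{1-\PP(|\tilde x|>2\gamma)\}^{p/(\alpha+1)}\le\PP(|z-z'|>2)\le8\vartheta ,
\]
so $\PP(|\tilde x|>2\gamma_p)=o(p^{-3/2})$.

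For large $t$, choose $p$ with $2\gamma_p\le t<2\gamma_{p+1}$. Then $p\to\infty$ with $t$, and $\pi(t)\ge\pi(\gamma_{p+1})/4\ge c/p$. Therefore
\begin{equation}\label{eq:pi}
\PP(|\tilde x|>t)=o\{\pi(t)^{3/2}\}.
\end{equation}
The function $V(t)=t^2\pi(t)=\int_0^t2u\,\PP(|\tilde x|>u)\,du$ thus satisfies $tV'(t)/V(t)\to0$, so $V(t)=O(t^{1/3})$. By \eqref{eq:pi}, the tail of $\tilde x$ is $O(t^{-5/2})$, and so $V$ is bounded. A second use of \eqref{eq:pi} gives $\PP(|\tilde x|>t)=o(t^{-3})$. The symmetrization inequality yields \eqref{eq:three}. \qed

\subsection{Proof of Proposition \ref{prop:lc}}

We use two published results. By Carbery and Wright (2001), any nonzero polynomial $P$ of degree at most two in a log-concave vector satisfies
\begin{equation}\label{eq:cw}
\|P\|_{L^4}\le C\|P\|_{L^2},\qquad \PP(|P|\le\delta\|P\|_{L^2})\le C\sqrt\delta .
\end{equation}
By Klartag (2023), an isotropic log-concave vector in $\R^j$ has Poincar\'e constant at most $C\log(j+1)$. Its squared norm therefore has standard deviation at most $C\sqrt{j\log(j+1)}\le Cj^{3/5}$. The constants in both results are absolute.

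By \eqref{eq:cw} and Markov's inequality, the median of $|Z-Z'|$ is of order $\sqrt{\tr\Gamma}$. Take $\mu=\E Z$, and enlarge $\gamma$ so that $\Gamma_0=\Cov(z)$ has trace at most a small absolute constant $c_0$. For any vector $u$,
\[
\|\ip{u}{z-W}\|_{L^2}\le\|\ip{u}{z}\|_{L^4}\PP(|z|>1)^{1/4}\le Cc_0^{1/4}\|\ip{u}{z}\|_{L^2}\le\tfrac12\|\ip{u}{z}\|_{L^2}.
\]
Hence $\Gamma_0/4\preceq\Sigma\preceq\Gamma_0$. Also $\|g\|_{L^4}\le4\|\ip{z}{z'}\|_{L^4}\le C\|\Gamma_0\|_2$, which gives \eqref{U}. Since $|W|^2=\min(1,|z|^2)$, Chebyshev's inequality gives $\vartheta+\|\tau\|_1\le C\Var(|z|^2)$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma_0$, padded with zeros. Then $|z|^2=\sum_j(\lambda_j-\lambda_{j+1})|\xi^{(j)}|^2$, where $\xi^{(j)}$ is the vector of the first $j$ standardized principal components. Each $\xi^{(j)}$ is isotropic and log-concave. Minkowski's inequality, summation by parts and H\"older's inequality give
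\[
\Var(|z|^2)\le C\Big(\sum_j\lambda_jj^{-2/5}\Big)^2\le C\tr\Gamma_0\sum_j\lambda_jj^{-4/5}\le C\|\Gamma_0\|_3 .
\]
Thus $\omega_q\asymp\|\Gamma_0\|_q$ for $q=2,3$. Since $\|\Gamma_0\|_3^3\le\|\Gamma_0\|_\infty\|\Gamma_0\|_2^2$, condition \eqref{C} is equivalent to $\|\Gamma\|_\infty=o(\|\Gamma\|_2)$. \qed

\section{Auxiliary Results}\label{app:aux}

\subsection{Lemmas on the Kernel}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\roman*)]
\item $\E|W|^2\le5/8$, $\PP(|z|>1)\le4\vartheta$ and $c\le s\le1$.
\item $v\ge3/8$ on $\{|z|>1\}$, $|R^2-s|\le2v$ and $\E v^2\le2\vartheta+2\|\Sigma\|_\infty$.
\item $\|S\|_q\le C(\|\Sigma\|_q+\vartheta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\delta=\PP(|z|>1)$. Since $\PP(|W|\le1/2)\ge1/2$, we have $\E|W|^2\le5/8$ and
\[
\vartheta=\tfrac12\E(|W|^2-|W'|^2)^2\ge9\delta/32,\qquad s=\tfrac12\E|W-W'|^2\ge\delta/8 .
\]
The second half of Assumption~\ref{as:band} gives $s\ge\eta^2(1/2-2\delta)/2$. This proves (i). Part (ii) follows from (i) and the identity $R^2-s=|W|^2-\E|W|^2-2\ip{\bar W}{\E W}$. For (iii), note that
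\[
S\preceq(2/s)\Sigma+\E[UU^\top\one\{R^2<s/2\}].
\]
The last matrix has trace at most $\PP(v>s/4)\le C\E v^2$.
\end{proof}

\begin{lemma}\label{lem:scalar}
For $t>0$ and $0\le a\le4$,
\begin{align*}
(1+\sqrt{ta})\,|e^{-ta}-e^{-ts}|&\le C\min(1,t)\,|a-s|,\\
|e^{-ta}-e^{-ts}+te^{-ts}(a-s)|&\le C\min(1,t)\,(a-s)^2 .
\end{align*}
\end{lemma}

\begin{proof}
If $t\le1$ or $a\ge s/2$, apply Taylor's theorem and use $t^2e^{-ts/2}\le C$. Otherwise, both left sides are bounded and $|a-s|\ge c$.
\end{proof}

The next lemma is an integral operator form of the majorization of Bapat and Sunder (1985).

\begin{lemma}\label{lem:schur}
Let $b$ be a Hilbert-valued function of $z$ with $\|b\|\le1$. Then the operator with kernel $\ip{U}{U'}\ip{b}{b'}$ has $q$-norm at most $\|S\|_q$.
\end{lemma}

\begin{proof}
Write $\ip{U}{U'}=\sum_j\lambda_jg_jg_j'$, where the $\lambda_j$ are the nonzero eigenvalues of $S$ and the $g_j$ are orthonormal in $L^2(F)$. Let $f_i$ be orthonormal eigenfunctions of the product kernel. The corresponding eigenvalues are $\sum_jm_{ij}\lambda_j$, where $m_{ij}=\|\E[f_ig_jb]\|^2$. By Bessel's inequality, every row sum and every column sum of $(m_{ij})$ is at most one. Such a matrix is a contraction on $\ell^q$.
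\end{proof}

\begin{lemma}\label{lem:lin}
In the energy case, let $\chi=\psi$. In the bounded case, let $\chi$ be any continuous function on $[0,\infty)$ with $|a^j\chi^{(j)}(a)|\le C$ for $a>0$ and $j=0,1,2$; this includes $\psi$. Put $\Xi=|g|(v+v')+vv'+M$. There is a symmetric kernel $e$, with the same double centering as $\chi(|z-z'|^2)$, such that
\[
|e+2\chi'(2s)g|\le C(g^2+\Xi).
\]
If $\chi=\psi$, then also $|g|\le C(|e|+\Xi)$. Moreover, $\|\Xi\|_{L^2}\le C(\|\Sigma\|_\infty+\vartheta+\|\tau\|_2)$.
\end{lemma}

\begin{proof}
The last bound follows from $\E(g^2|Z)\le4\|\Sigma\|_\infty$ and Lemma~\ref{lem:basic}. Put $\bar z=z-\E W$ and $a=|\bar z|^2$, and let $e=e_1+e_2$, where
\begin{align*}
e_1&=\chi(a+a'-2\ip{\bar z}{\bar z'})-\chi(a+a'),\\
e_2&=\chi(a+a')-\chi(a+s)-\chi(s+a')+\chi(2s).
\end{align*}
Call $z$ \emph{good} if $|z|\le1$ and $|a-s|\le s/2$, and \emph{bad} otherwise. A bad point has $v\ge c$. Hence $|g|\le C\Xi$ unless both points are good, and in the first two cases below it suffices to show $|e|\le C\Xi$.

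\emph{Both points are bad.} In the bounded case, $|e|\le C$. In the energy case, the triangle inequality gives $|e|\le C+2M$. Either bound is at most $C\Xi$.

\emph{One point, say $z$, is good.} The derivatives $\chi'$ and $\chi''$ are bounded on $[s/2,\infty)$. So, whether or not $z'$ is good,
\begin{equation}\label{eq:e2}
|e_2|\le C|a-s|\min(1,|a'-s|)\le Cvv'.
\end{equation}
Also $|\chi(x)-\chi(y)|\le C|x-y|/\sqrt y$ for $x\ge0$ and $y\ge s/2$. With $\kappa=\max(1,|z'|)$, we have $\bar z=\bar W$, $\bar z'=\kappa\bar W'+(\kappa-1)\E W$ and $\kappa\le C\sqrt{a+a'}$. Therefore $|e_1|\le C(|g|+v\one\{|z'|>1\})$, which is at most $C\Xi$ if $z'$ is bad.

\emph{Both points are good.} Then $e_1=\chi(x)-\chi(y)$, where $y=a+a'\in[s,3s]$ and $x=y-2g\in[0,6]$. We have $|e_1+2\chi'(y)g|\le Cg^2$. This follows from Taylor's theorem if $x\ge y/2$, and from $|g|\ge c$ otherwise. Together with $|\chi'(y)-\chi'(2s)|\le C(v+v')$ and \eqref{eq:e2}, this proves the first claim. If $\chi=\psi$, then $|e_1|\ge2\psi'(6)|g|$, which proves the second.
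\end{proof}

\subsection{Lemmas on the Test Statistic}

Here $h_0$ is a degenerate kernel with $\E h_0^2=1$. Note that $c/n\le\eps_n(h_0)\le1$, since any $h$ has either $\|h-h_0\|_{L^2}\ge1/2$ or $\|h\|_{L^2}\ge1/2$.

\begin{lemma}\label{lem:stud}
Let $Z_1,\dots,Z_N$ be independent, with laws $F_i\le F/\rho_0$ whose average is $F$. Let $H=(h_0(Z_i,Z_j))_{i\ne j}$, with zero diagonal. Then
\[
\E\|H-\tilde H\|_2^2\le CN,\qquad \E\Big|\frac{\|\tilde H\|_2^2}{N(N-3)}-1\Big|\le C\sqrt{\eps_N(h_0)},
\]
where $C$ depends only on $\rho_0$. Under $H_0$ we may take $\rho_0=1$.
\end{lemma}

\begin{proof}
The definition of U-centering gives
\[
\|H-\tilde H\|_2^2=\|H\|_2^2-\|\tilde H\|_2^2=\frac2{N-2}\sum_iH_{i\cdot}^2-\frac{H_{\cdot\cdot}^2}{(N-1)(N-2)}.
\]
Given $Z_i$, the variable $H_{i\cdot}$ is a sum of independent terms with total mean $-\int h_0(Z_i,y)F_i(dy)$. Thus $\E H_{i\cdot}^2\le CN$, which proves the first bound. Also $\E\|H\|_2^2=N^2+O(N)$.

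Choose $h$ attaining the infimum in $\eps_N(h_0)$ within a factor of two. Replacing $h_0$ by $h$ changes $N^{-2}\|H\|_2^2$ by at most $C\sqrt{\eps_N(h_0)}$ in $L^1$. In the variance of $N^{-2}\sum_{i\ne j}h(Z_i,Z_j)^2$, only pairs that share an index contribute. This variance is at most
\[
CN^{-1}\E\big[\{\E(h^2|Z)\}^2\big]+CN^{-2}\E h^4\le C\eps_N(h_0).\qedhere
\]
\end{proof}

Let $\lambda_l$ be the eigenvalues of $h_0$, and put $G=2^{-1/2}\sum_l\lambda_l(\zeta_l^2-1)$, where the $\zeta_l$ are independent standard normal variables. The constants in the last two lemmas are absolute, apart from those in the hypotheses.

\begin{lemma}\label{lem:inv}
Let the $Z_i$ be independent with law $F$, let $u$ be a unit vector with $\max_iu_i^2\le1/n$, and put $Q=2^{-1/2}\sum_{i\ne j}u_iu_jh_0(Z_i,Z_j)$. Let $\eps\ge\eps_n(h_0)$. Suppose that $T=(Q+r)/\sqrt B$ on $\{B>0\}$, where $\E r^2\le C\eps$ and $\E|B-1|\le C\sqrt\eps$. Then
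\[
\sup_x|\PP(T\le x)-\PP(G\le x)|\le C\eps^{1/14}.
\]
\end{lemma}

\begin{proof}
We may assume that $\eps$ is small. We first show that, for smooth $\varphi$,
\begin{equation}\label{eq:smooth}
|\E\varphi(Q)-\E\varphi(G)|\le C(\sup|\varphi'|+\sup|\varphi'''|)\sqrt\eps .
\end{equation}
Choose $h$ attaining the infimum in $\eps_n(h_0)$ within a factor of two. Replacing $h_0$ by $h$ changes $Q$ by $O(\sqrt\eps)$ in $L^2$. The same is true of $G$, realized as $2^{-1/2}$ times the double Wiener integral of $h_0$. We therefore work with $h$.

Expand $h=\sum_l\mu_l\,e_l\otimes e_l$, with orthonormal mean-zero functions $e_l$. Then
\[
Q=2^{-1/2}\sum_{i\ne j}u_iu_j\sum_l\mu_l\xi_{il}\xi_{jl},\qquad \xi_{il}=e_l(Z_i).
\]
Replace the rows $(\xi_{il})_l$ one at a time by rows $(\zeta_{il})_l$ of independent standard normal variables. At step $i$, the part of the sum that depends on row $i$ is $\sqrt2\,u_iD_i$, where $D_i$ is linear in that row. Given the other rows, both versions of $D_i$ have mean zero and the same variance.

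Before the replacement, and given $Z_i$, the variable $D_i$ is a sum of independent centered terms. Each is either $u_jh(Z_i,Z_j)$ or a normal variable with the same variance. Hence $\E D_i^2\le C$ and
\[
\E D_i^4\le3\E\big[\{\E(h^2|Z)\}^2\big]+n^{-1}\E h^4\le Cn\eps .
\]
After the replacement, $D_i$ is conditionally normal. By Jensen's inequality, its fourth moment is at most three times as large. In both versions, $\E|D_i|^3\le C\sqrt{n\eps}$. Since $\sum_i|u_i|^3\le n^{-1/2}$, Taylor's theorem bounds the total error by $C\sup|\varphi'''|\sqrt\eps$.

After all replacements, the sum equals
\[
2^{-1/2}\sum_l\mu_l\Big\{\Big(\sum_iu_i\zeta_{il}\Big)^2-1\Big\}-2^{-1/2}\sum_iu_i^2\sum_l\mu_l(\zeta_{il}^2-1).
\]
The first term has the required law, and the second has variance at most $C/n\le C\eps$. This proves \eqref{eq:smooth}.

Put $\delta=\eps^{1/7}$. By \eqref{eq:cw} and approximation by finite sums, $\sup_x\PP(|G-x|\le\delta)\le C\sqrt\delta$. Smoothing the indicator of a half-line at scale $\delta$ shows that the Kolmogorov distance between $Q$ and $G$ is at most $C(\delta^{-3}\sqrt\eps+\sqrt\delta)\le C\sqrt\delta$. Finally, the event $\{|Q|\le1/\delta,\ |r|\le\delta,\ |B-1|\le\delta^2\}$ has probability at least $1-C\delta$, and $|T-Q|\le C\delta$ on it.
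\end{proof}

The last lemma is an elementary analogue of a total variation result of Nourdin and Peccati (2015).

\begin{lemma}\label{lem:chi}
If all $\lambda_l\ge0$, then $\sup_x|\PP(G\le x)-\Phi(x)|\asymp\sum_l\lambda_l^3$.
\end{lemma}

\begin{proof}
Put $b=\sum_l\lambda_l^3\le1$. The upper bound is the Berry--Esseen theorem. For $0<t\le1$, put $x_l=\sqrt2\lambda_lt$. The characteristic function of $G$ has modulus $\prod_l(1+x_l^2)^{-1/4}\ge e^{-1/2}$ and argument $-\frac12\sum_l(x_l-\arctan x_l)$. We have $x^3/9\le x-\arctan x\le x^3/3$ on $[0,\sqrt2]$, so the argument lies in $[-1/2,-ct^3b]$. Thus $-\E\sin(tG)\ge ct^3b$.

Let $w\ge0$ be a fixed nonzero smooth function supported in $(1/2,1)$, and put $\varphi(x)=\int\sin(tx)w(t)\,dt$. This is an odd Schwartz function, so it has mean zero under $\Phi$. Integration by parts gives
\[
cb\le|\E\varphi(G)|\le\sup_x|\PP(G\le x)-\Phi(x)|\int|\varphi'(x)|\,dx.\qedhere
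\]
\end{proof}

\end{document}
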